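# Eisbock: Near-Tight Bounds for Estimating Rademacher Averages from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

*"Hopfen und Malz, Gott erhalt's"* (traditional brewers' saying)

**Abstract.** The Bavarian algorithms for betweenness centrality estimate an Empirical Rademacher Average (ERA) by multiplying a matrix $W$ of function values with $k$ random sign vectors. The resulting error is of order $k^{-1/2}$. We determine, up to a factor $\sqrt{\ln k}$, how far this rate can be improved for general matrices, when the cost is the number of exact products with $W$ and $W^\top$. The rate $k^{-1/2}$ is optimal whenever the products with $W^\top$ are chosen in advance, even if those with $W$ are adaptive. Without this restriction it is not optimal: we present Eisbock, an unbiased estimator that uses $O(k)$ products and has relative standard deviation $O(\sqrt{\ln k}/k)$ on every matrix. No algorithm with $k$ products guarantees relative error $o(1/k)$ with probability $2/3$. For Gaussian averages, our bounds match at $\Theta(1/k)$. The upper bounds extend to the expected norm of $W\lambda$, for a Rademacher or Gaussian vector $\lambda$, in every norm whose subgradients can be computed.

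**Additional Key Words and Phrases:** Control variates, Lower bounds, Monte-Carlo Rademacher averages, Statistical learning theory, Trace estimation

## 1 INTRODUCTION

The ERA of a family of functions measures how well the family can correlate with random signs on a sample. It yields sample-dependent bounds on the error made when estimating the expectations of all the functions at once. Being an average over exponentially many sign vectors, it must usually be estimated too.

Cousins, Wohlgemuth, and Riondato [7] follow this route in Bavarian to approximate the Betweenness Centrality (BC) of all vertices of a graph. They use the $k$-trials Monte-Carlo ERA ($k$-MCERA). They observe that it comes from one product $WL$, where $W$ is the $n\times m$ matrix of the values of $n$ functions on $m$ samples, and $L$ has $k$ random columns. They then ask how the cost depends on $k$, and they lower it with fast matrix multiplication [7, Sect. 5].

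This view suggests a more basic question: *how much can $k$ products reveal about the ERA?* One could choose a better $L$, extract more from $WL$ than its column maxima, or multiply by $W^\top$ as well. For BC, a product with $W$ weights the samples and returns a score per vertex. A product with $W^\top$ weights the vertices and returns a score per sample.

**Contributions.** We answer this question for general families of functions. Table 1 summarizes the answer.

- We show that the Monte-Carlo error term of Bavarian has the optimal order, in both $k$ and the failure probability, among all algorithms that choose their products with $W^\top$ in advance (Thm. 4.1 and Coroll. 4.2). This class contains every way of choosing and processing $WL$, and every non-adaptive two-sided algorithm.
- We show that no algorithm guarantees relative error $o(1/k)$ (Thm. 4.3).
- We present Eisbock, which attains relative error $O(\sqrt{\ln k}/k)$ with $O(k)$ products made in four batches (Thm. 6.1). The bound depends on neither $n$ nor $m$. It rests on a structural result: the quadratic part of a Rademacher supremum is close to a low-rank form (Sect. 5).
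- For Gaussian averages we obtain the optimal error $O(1/k)$ in two batches, and we extend both upper bounds to general norms (Sect. 6.3).

*Table 1. Worst-case number of products needed for relative error $\varepsilon$ with probability $2/3$.*

| Products with $W^\top$ | Rademacher average | Gaussian average |
|---|---|---|
| none, or chosen in advance | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| unrestricted | $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$ | $\Theta(\varepsilon^{-1})$ |

Our results concern only the Monte-Carlo step of Bavarian, and the other terms of its error bound are unchanged. We do not claim that our hard matrices arise from graphs. The constants in Eisbock are large and not optimized, and we report no experiments. The proofs of four auxiliary lemmas are in App. A.1.

## 2 RELATED WORK

Estimating the ERA by simulation goes back to Bartlett and Mendelson [1]. De Stefani and Upfal [8] analyze multiple trials, and Cousins and Riondato [6] prove the variance-aware bound used in [7]. Pellegrina [14] and Pellegrina and Vandin [15, Thm. 4.1] sharpen the tails. All these works average independent trials, so the leading error terms decay as $k^{-1/2}$. We know of no earlier estimator with a faster dimension-free rate in the number of products.

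The closest results come from numerical linear algebra. Hutch++, by Meyer et al. [12], estimates the trace of a positive semidefinite matrix, and hence a Frobenius norm, with relative error $O(1/k)$. It removes a low-rank approximation and samples the remainder, and we borrow this plan. In our setting the integrand is not quadratic, its quadratic part need not be semidefinite, and we cannot multiply by the matrix of that part.

Wimmer et al. [18] and Woodruff et al. [19] prove lower bounds for trace estimation. Ours follow the same general method of testing between two random ensembles. Halikias et al. [9] show that the Monte-Carlo rate is optimal for the Frobenius norm without the transpose, which is the analogue of the one-sided case of Thm. 4.1. With the transpose, Chen et al. [5] estimate the Frobenius norm at the optimal rate *non-adaptively*. Theorem 4.1 shows that this is impossible for the ERA.

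Eisbock uses several known tools. Its query matrices are CountSketch matrices [4]. Flipping random blocks of variables together is a standard device in the analysis of Boolean functions, used for example by Peres [16]. Our refinement loop combines a randomized range finder [10] with repeated rank truncation, as in [11]. The spectral bound relies on the theorem of Bednorz and Latała [2].

## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. All projectors are orthogonal, and all implicit constants are universal.

### 3.1 Rademacher Averages and Products

Let $W\in\mathbb R^{n\times m}$ have rows $w_1,\dots,w_n$. Let $\lambda$ be uniform on $\{-1,1\}^m$, and let $\gamma$ be a standard Gaussian vector. Define
$$r(W)\doteq\mathbb E\max_j\langle w_j,\lambda\rangle,\qquad g(W)\doteq\mathbb E\max_j\langle w_j,\gamma\rangle .$$
The ERA is $r(W)/m$, and the empirical wimpy variance is $\beta\doteq\max_j\|w_j\|^2/m$. For failure probability $\delta$, the leading Monte-Carlo error term in [7, Thm. 3.1] and [15, Thm. 4.1] is
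$$\sqrt{\frac{4\beta\ln(1/\delta)}{km}} . \tag{1}$$

A *right product* returns $Wx$, and a *left product* returns $W^\top y$, exactly, for real vectors chosen by the algorithm. Algorithms may be randomized and adaptive, and they have no other access to $W$. An algorithm is *left-oblivious* if the vectors $y$ in its left products depend only on $n$, $m$, and its random seed.

Let $a(x)$ be the smallest index of a largest entry of $Wx$, and let
$$y(x)\doteq\tfrac12\left(e_{a(x)}-e_{a(-x)}\right),\qquad t(x)\doteq W^\top y(x),\qquad \varphi(x)\doteq\langle t(x),x\rangle .$$
With $T\doteq\{(w_i-w_j)/2 : i,j\in[n]\}$, these have three properties.

- **(P1)** $T$ is compact and symmetric, and $\varphi(x)=\max_{t\in T}\langle t,x\rangle$.
- **(P2)** $t(x)\in T$ attains this maximum, and $t(-x)=-t(x)$.
- **(P3)** $y(x)$ and $\varphi(x)$ can be computed from $Wx$.

By symmetry, $\mathbb E\varphi(\lambda)=r(W)$, which we abbreviate to $r$. Similarly, $\mathbb E\varphi(\gamma)=g(W)$. Let $\sigma\doteq\max_{t\in T}\|t\|$, so $\sigma\le\sqrt{m\beta}$. Khintchine's inequality gives $r\ge\mathbb E|\langle t,\lambda\rangle|\ge\|t\|/\sqrt3$ for $t\in T$. Hence
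$$\sigma^2\le3r^2 . \tag{2}$$
The same bound holds with $g(W)$ in place of $r$. The variance of $\varphi$ is at most $2\sigma^2$, by Lemma 5.1 for $\lambda$ and by the Gaussian Poincaré inequality for $\gamma$. Averaging $\varphi$ over independent vectors therefore gives the upper bounds in the first row of Table 1.

### 3.2 Probabilistic Tools

For a scalar-, vector-, or matrix-valued function $F$ on $\{-1,1\}^m$, the Fourier coefficients are $\hat F(U)\doteq\mathbb E[F(\lambda)\prod_{i\in U}\lambda_i]$, for $U\subseteq[m]$. The next two lemmas are standard. The first contains a form of the level-1 inequality [13].

**Lemma 3.1.** *Let $K\ge1$, let $v$ be a unit vector, and let $u$ be a square-integrable real function of $\lambda$. Then*
$$\mathbb E\left(|\langle v,\lambda\rangle|-\sqrt{2\ln K}\right)_+^2\le\frac4K, \tag{3}$$
$$\|\mathbb E[u\lambda]\|^2\le\min\left\{\mathbb Eu^2,\ 4(\mathbb E|u|)^2\ln K+\frac{8\,\mathbb Eu^2}{K}\right\}. \tag{4}$$
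*The same holds with $\gamma$ in place of $\lambda$.*

**Lemma 3.2.** *Let $0<s_0\le s_1$. Let $\mathbb P_i$ be the law of the transcript of a deterministic algorithm that makes at most $q$ adaptive scalar linear measurements of $X\sim\mathcal N(\mu_i,s_i^2I)$. Then*
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le q\ln^2\frac{s_1}{s_0}+\frac{\|\mu_1-\mu_0\|^2}{2s_1^2}.$$

The two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_1$ sum to at least [17, Ch. 2]
$$\max\left\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\right\}. \tag{5}$$

**Theorem 3.3** ([2, Thm. 1.1]). *There is a universal constant $C$ with the following property. Every bounded set $T\subset\mathbb R^m$ is contained in a sum $T_1+T_2$ such that both $\sup_{t\in T_1}\|t\|_1$ and $\mathbb E\sup_{t\in T_2}\langle t,\gamma\rangle$ are at most $C\,\mathbb E\sup_{t\in T}\langle t,\lambda\rangle$.*

## 4 LOWER BOUNDS

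Our first result says that, to beat the Monte-Carlo rate, an algorithm must look at $W$ before choosing its left products.

**Theorem 4.1.** *There is a constant $c_1>0$ such that, for every $k$ and every $\delta\in[e^{-k},1/300]$, there are $m=O(k)$ and $n=O(k\ln k)$ with the following property. For every left-oblivious algorithm with at most $k$ products and output $\tilde r$, some $W\in[0,1]^{n\times m}$ satisfies*
$$\Pr\left(|\tilde r-r(W)|>c_1\,r(W)\sqrt{\frac{\ln(1/\delta)}k}\right)>\delta .$$
*The same holds for $g$ in place of $r$.*

Taking the median of a constant number of runs preserves left-obliviousness. The bound $\Omega(\varepsilon^{-2})$ thus also holds for success probability $2/3$. The theorem also shows that the additive term (1) has the right order.

**Corollary 4.2.** *For the same parameters, no left-oblivious algorithm with $k$ products estimates the ERA of every $W\in[-1,1]^{n\times m}$ within $(c_1/4)\sqrt{\beta\ln(1/\delta)/(km)}$ with probability $1-\delta$.*

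*Proof.* Given $W\in[0,1]^{n\times m}$, run such an algorithm on $(I-\mathbf 1e_1^\top)W$. The simulation is left-oblivious. The new matrix has rows $w_j-w_1$, so it has the same ERA. Its wimpy variance satisfies $\sqrt{m\beta}\le2\sigma\le4r$ by (2). This contradicts Thm. 4.1. ∎

Our second result applies to all algorithms.

**Theorem 4.3.** *There is a constant $c_2>0$ such that, for every $k\ge1$, there is $d=O(k)$ with the following property. For every algorithm with at most $k$ products and output $\tilde r$, some $W\in[0,1]^{d\times d}$ satisfies*
$$\Pr\left(|\tilde r-r(W)|>c_2\,r(W)/k\right)>1/3 .$$
*The same holds for $g$ in place of $r$.*

The two proofs share three observations.

First, we may use Gaussian matrices as inputs. For $Z>0$, the matrix $W'=\frac12\mathbf 1\mathbf 1^\top+W/Z$ has $r(W')=r(W)/Z$, and each product with $W'$ is computable from the same product with $W$. For large $Z$, the entries of $W'$ lie in $[0,1]$ except with arbitrarily small probability. Both proofs end with a strict inequality, which absorbs this probability.

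Second, the function $r$ is convex. A subgradient at $W$ is the matrix $\nabla$ with rows
$$\nabla_j=\mathbb E\left[\mathbb 1\{a(\lambda)=j\}\,\lambda\right], \tag{6}$$
because $r(W')\ge\langle W',\nabla\rangle$ for all $W'$, with equality at $W$. By (4), $\|\nabla\|^2\le\sum_j\Pr(a(\lambda)=j)=1$. Thus $r$ is 1-Lipschitz.

Third, every step in this section remains valid when $\lambda$ is Gaussian, which gives the claims about $g$. In both cases, $\nu\doteq\mathbb E\|\lambda\|$ lies in $[\sqrt m/2,\sqrt m]$.

### 4.1 Left-Oblivious Algorithms

We hide one long row among many shorter ones. The long row has a constant share of the influence on the ERA. Left products fixed in advance see it only through noise, and each right product reveals a single linear measurement of it.

*Proof of Thm. 4.1.* Let $m=Dk$, for a large integer constant $D$. Let $n\ge4$ be the smallest integer with $n/\ln n\ge4m$. Set
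$$\omega^2=\frac1{\ln n},\qquad \eta^2=\frac{\ln(1/\delta)}{26k},\qquad\theta_0=1,\qquad\theta_1=1+\eta\le2 .$$
Draw $J$ uniformly from $[n]$. Under hypothesis $i\in\{0,1\}$, row $J$ is $\mathcal N(0,\theta_i^2I)$, and the other rows are $\mathcal N(0,\omega^2I)$, all independently.

*An accurate estimate gives a test.* Let $\xi$ be a standard Gaussian variable. Let $Y$ be the maximum of $n-1$ further independent $\mathcal N(0,\omega^2)$ variables. Conditioning on $\lambda$ shows that the mean of $r(W)$, given any $J$, is
$$\mu_i=\nu\,\mathbb E\max\{\theta_i\xi,Y\}\le\nu\left(2+\omega\sqrt{2\ln(2n)}\right)\le4\nu .$$
We have $\max\{\theta_1\xi,Y\}\ge\max\{\xi,Y\}+\eta\,\xi\,\mathbb 1\{\xi>Y\}$. Also, $\Pr(|Y|>2)\le2ne^{-2/\omega^2}\le1/2$. Therefore
$$\mu_1-\mu_0\ge\eta\nu\,\mathbb E\frac{e^{-Y^2/2}}{\sqrt{2\pi}}\ge\frac{\eta\nu}{40}.$$

Let $\epsilon_0=\eta\nu/160$. Since $r$ is 1-Lipschitz, Gaussian concentration [3, Thm. 5.6] gives
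$$\Pr(|r(W)-\mu_i|\ge\epsilon_0)\le2e^{-\epsilon_0^2/8}\le\delta$$
when $D$ is large enough.

Suppose that an algorithm has relative error at most $\eta/800$ with probability $1-\delta$ on every input. If $|r(W)-\mu_i|<\epsilon_0$, then $r(W)\le5\nu$, and this error is at most $\epsilon_0$. So $|\tilde r-\mu_i|<2\epsilon_0$ with probability at least $1-2\delta$, while $\mu_1-\mu_0\ge4\epsilon_0$. Choosing the closer mean gives a test whose two error probabilities sum to at most $4\delta$.

*No such test exists.* Fix the random seed. Let $\Pi$ be the projector onto the span of the left query vectors. Its trace is at most $k$, so $p\doteq\Pi_{JJ}\le2k/n$ for at least half of the values of $J$. Fix such a $J$. We claim that the two transcripts have divergence at most $13k\eta^2$.

Let $w$ be row $J$. If $p=0$, reveal all the other rows. The transcript is then determined by $k$ linear measurements of $w$, and Lemma 3.2 gives the claim.

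If $p>0$, write $\Pi e_J/p=e_J+z$. Then $z\perp e_J$ and $\|z\|^2=1/p-1$. Decompose
$$W=e_Jw^\top+\frac{z\,v^\top}{\|z\|^2}+W^\circ,\qquad v\doteq W^\top z,$$
where the columns of $W^\circ$ are orthogonal to $e_J$ and $z$. The variables $w$, $v$, and $W^\circ$ are independent, and the law of $W^\circ$ does not depend on the hypothesis. Moreover, $v\sim\mathcal N(0,b^2I)$, where
$$b^2=\omega^2\left(\frac1p-1\right)\ge\frac{n}{4k\ln n}\ge\frac mk\ge1 .$$

Reveal $W^\circ$ and $o\doteq w+v=W^\top(e_J+z)$. Any vector in the range of $\Pi$ that is orthogonal to $\Pi e_J$ is orthogonal to $e_J$, and hence to $z$. So $o$ and $W^\circ$ determine all the left products. Together with $\langle w,x\rangle$, they also determine the right product $Wx$.

Under hypothesis $i$, we have $o\sim\mathcal N(0,(\theta_i^2+b^2)I)$. Given $o$ and $W^\circ$, the row $w$ is $\mathcal N(\alpha_io,s_i^2I)$, with
$$\alpha_i=\frac{\theta_i^2}{\theta_i^2+b^2},\qquad s_i^2=\frac{\theta_i^2b^2}{\theta_i^2+b^2}.$$
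Since $\theta_1^2-1\le3\eta$, we have $0\le\alpha_1-\alpha_0\le3\eta/(1+b^2)$. We also have $1\le s_1/s_0\le1+\eta$ and $s_1^2\ge1/2$. Apply Lemma 3.2 first to $o$, and then conditionally to $w$. By the chain rule,
$$\mathrm{KL}\le m\left(\frac{3\eta}{2b^2}\right)^2+k\eta^2+\left(\frac{3\eta}{1+b^2}\right)^2m(1+b^2)\le13k\eta^2 .$$

Now apply (5), and average over $J$ and the seed. The two error probabilities sum to at least $\frac14e^{-13k\eta^2}=\sqrt\delta/4$. This exceeds $4\delta$, because $\delta\le1/300$. The theorem follows with $c_1=1/(800\sqrt{26})$. ∎

### 4.2 Unrestricted Algorithms

An adaptive algorithm can find the hidden row, so we now spread the signal over all entries. We need the ERA of a square Gaussian matrix to be, in relative terms, as concentrated as its Frobenius norm. The Lipschitz bound is too weak for this purpose.

**Lemma 4.4.** *There is a constant $C_0$ such that, for $d\ge2$, a $d\times d$ matrix $\Gamma$ with independent standard Gaussian entries satisfies $\mathbb V[r(\Gamma)]\le C_0\,(\mathbb E\,r(\Gamma))^2/d^2$.*

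*Proof of Thm. 4.3.* Let $d=Dk$, for a large integer constant $D$, and let $\eta=1/(4\sqrt{kd})$. The two hypotheses are $W=\Gamma$ and $W=(1+\eta)\Gamma$. Each product consists of $d$ scalar linear measurements of $W$. Lemma 3.2 gives $\mathrm{KL}\le kd\eta^2=1/16$ for every seed. By (5), the two error probabilities of any test sum to more than $0.8$.

Let $\mu=\mathbb E\,r(\Gamma)$. By Lemma 4.4 and Chebyshev's inequality,
$$\Pr\left(|r(\Gamma)-\mu|>\eta\mu/10\right)\le1600\,C_0/D\le1/20 .$$
Suppose that an algorithm has relative error at most $\eta/10$ with probability $2/3$ on every input. We have
$$(1+\eta/10)^2<1+\eta/2<(1+\eta)(1-\eta/10)^2 .$$
Comparing the output with $(1+\eta/2)\mu$ thus gives a test whose error probabilities sum to at most $2(1/3+1/20)<0.8$. This contradiction proves the theorem with $c_2=1/(40\sqrt D)$. ∎

## 5 SPECTRAL PROPERTIES OF THE SUPREMUM

We now prepare to show that Thm. 4.3 is nearly tight. Since $\varphi$ is even, its lowest non-constant Fourier coefficients have degree two. Let $M$ be the symmetric matrix with zero diagonal and $M_{ij}=\hat\varphi(\{i,j\})$. We study $M$ through the matrix
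$$H\doteq\mathbb E\left[t(\lambda)\lambda^\top\right],\qquad h_i\doteq H_{ii},$$
which is easier to reach with products. Bessel's inequality gives $\|H\|\le\sigma$.

The first result shows that $H$ and $M$ nearly agree on the rows where $h_i$ is small.

**Lemma 5.1.** *The numbers $h_i$ are non-negative and sum to $r$, and $\mathbb V[\varphi(\lambda)]\le2\sigma^2$. For every $B\subseteq[m]$ and $k\ge1$,*
$$\sum_{i\notin B}\left\|e_i^\top(H-M)\right\|^2\le\min\left\{6\sigma^2,\ 4\ln k\sum_{i\notin B}h_i^2+\frac{48\sigma^2}k\right\}. \tag{7}$$

*Proof.* Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and define
$$D_i(x)\doteq x_i\,\frac{\varphi(x)-\varphi(x^{\oplus i})}2 .$$
This function does not depend on $x_i$, and row $i$ of $M$ is $\mathbb E[D_i\lambda]$. By (P1), $\varphi(x^{\oplus i})\ge\langle t(x),x^{\oplus i}\rangle$, which gives
$$x_iD_i(x)\le x_it_i(x). \tag{8}$$
Let $u_i\doteq t_i-D_i$. By (8), $|u_i|=\lambda_iu_i$, so $\mathbb E|u_i|=\mathbb E[\lambda_it_i]=h_i$. In particular $h_i\ge0$, and $\sum_ih_i=\mathbb E\varphi=r$.

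The variable $\lambda_iD_i$ is symmetric, so (8) also gives
$$\mathbb ED_i^2=2\,\mathbb E(\lambda_iD_i)_+^2\le2\,\mathbb Et_i^2 .$$
The Poincaré inequality on the cube yields $\mathbb V[\varphi]\le\sum_i\mathbb ED_i^2\le2\sigma^2$. Moreover, $\sum_i\mathbb Eu_i^2\le(1+\sqrt2)^2\sigma^2\le6\sigma^2$. Row $i$ of $H-M$ is $\mathbb E[u_i\lambda]$, so (7) follows by summing (4). ∎

The trace of $H$ is $r$. If $H$ were positive semidefinite, its $j$-th singular value would be at most $r/j$. The next theorem shows that almost the same is true in general. Let $s_1\ge s_2\ge\cdots$ be the singular values of $H$, and let $\tau_\rho\doteq\sum_{j>\rho}s_j^2$.

**Theorem 5.2.** *For every $W$ and every integer $\rho\ge1$,*
$$\sum_{j\le\rho}s_j=O\left(r\sqrt{\ln(e\rho)}\right)\qquad\text{and}\qquad\tau_\rho=O\left(\frac{r^2\ln(e\rho)}\rho\right).$$

*Proof.* The singular value decomposition provides a matrix $A$, of rank at most $\rho$ and operator norm at most 1, such that
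$$\sum_{j\le\rho}s_j=\langle H,A\rangle=\mathbb E\langle t(\lambda),A\lambda\rangle\le\mathbb E\max_{t\in T}\langle t,A\lambda\rangle . \tag{9}$$
For every bounded set $T'$, two applications of Jensen's inequality give
$$\mathbb E\sup_{t\in T'}\langle t,A\lambda\rangle\le\sqrt{\tfrac\pi2}\ \mathbb E\sup_{t\in T'}\langle t,A\gamma\rangle\le\sqrt{\tfrac\pi2}\ \mathbb E\sup_{t\in T'}\langle t,\gamma\rangle . \tag{10}$$
The first conditions on the signs of $\gamma$. The second adds to $A\gamma$ an independent centered Gaussian vector with covariance $I-AA^\top$.

Take the decomposition $T\subseteq T_1+T_2$ from Thm. 3.3. By (10), the set $T_2$ contributes $O(r)$ to (9). The set $T_1$ contributes $O(r)\,\mathbb E\|A\lambda\|_\infty$.

The rows $A_i$ of $A$ satisfy $\|A_i\|\le1$ and $\sum_i\|A_i\|^2\le\rho$. Let $\alpha=\sqrt{2\ln\rho}$. Since $\alpha\ge\|A_i\|\alpha$, inequality (3) gives $\mathbb E(|\langle A_i,\lambda\rangle|-\alpha)_+^2\le4\|A_i\|^2/\rho$. Hence
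$$\mathbb E\|A\lambda\|_\infty\le\alpha+\Big(\sum_i\mathbb E\left(|\langle A_i,\lambda\rangle|-\alpha\right)_+^2\Big)^{1/2}\le\alpha+2 .$$
This proves the first bound. It implies $s_j=O(r\sqrt{\ln(ej)}/j)$, and summing the squares proves the second. ∎

## 6 THE EISBOCK ALGORITHM

Eisbock combines two ideas. First, $k$ right products can determine $\varphi$ on $2^k$ sign vectors. Averaging over these vectors divides the variance of the quadratic part of $\varphi$ by $k$, and that of all the higher parts by $\Omega(k^2)$. Second, left products let us learn the quadratic part and subtract it as a control variate.

**Theorem 6.1.** *Let $k\ge2$ be a power of two. For every real matrix $W$, Eisbock makes $O(k)$ products in four batches. It returns $\tilde r$ with $\mathbb E\tilde r=r$ and*
$$\mathbb V[\tilde r]=O\left(\min\left\{\frac{r^2\ln k}{k^2},\ \frac{\sigma^2}k\right\}\right).$$

Since $\sigma^2\le m\beta$, the second bound shows that Eisbock also retains the order of the variance-aware term (1), for constant $\delta$. We prove the theorem after describing the algorithm.

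We assume $m>k$, padding $W$ with zero columns if necessary. The algorithm first selects a set $B$ of columns and reads them. Let $P$ be the projector onto the coordinates outside $B$.

A *block sample of width $K$* is drawn as follows.

1. Independently for each $i\notin B$, draw a uniform block $\chi(i)\in[K]$ and a uniform sign. Store the sign in position $(i,\chi(i))$ of an otherwise zero $m\times K$ matrix $S$.
2. Independently for $\ell=1,\dots,K^2$, draw $s^\ell$ uniformly from $\{-1,1\}^K$. Also draw $z^\ell$, with uniform signs on $B$ and zeros elsewhere. Set $x^\ell=Ss^\ell+z^\ell$.

Write $\mathsf A_K[F]\doteq K^{-2}\sum_\ell F(x^\ell)$. The $K$ right products $WS$, together with the columns in $B$, determine every $Wx^\ell$. By (P3), they determine every $\varphi(x^\ell)$ and $y(x^\ell)$.

For a known matrix $Q$ with $Q=PQP$, define the *sampled residual*
$$\mathsf R_K(Q)\doteq\mathsf A_K\left[(Pt(x)-Qx)(Px)^\top\right].$$
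Because $Px^\ell=Ss^\ell$, we have
$$\mathsf R_K(Q)=\frac1{K^2}\Big(PW^\top\sum_\ell y(x^\ell)(s^\ell)^\top-Q\sum_\ell x^\ell(s^\ell)^\top\Big)S^\top . \tag{11}$$
The first sum is an $n\times K$ matrix. So the residual costs $K$ left products, and its rank is at most $K$.

In Alg. 1, we set $c=10^4$ and $\operatorname{sym}(X)=(X+X^\top)/2$. For symmetric $X$, the matrix $[X]_\rho$ keeps the $\rho$ eigenvalues of largest magnitude and sets the others to zero. Every use of $\mathsf A$ or $\mathsf R$ draws a fresh block sample.

> **Algorithm 1: Eisbock**
>
> **Input:** product access to $W$, a power of two $k\ge2$
>
> **Output:** $\tilde r$, as in Thm. 6.1
>
> 1. Draw independent Rademacher vectors $\lambda^1,\dots,\lambda^k$, and set $\tilde h_i\leftarrow\frac1k\sum_\ell\lambda_i^\ell\,t_i(\lambda^\ell)$ for all $i$.
> 2. Let $B$ be the indices of the $k$ largest $\tilde h_i$, and read $We_i$ for $i\in B$.
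> 3. $Q\leftarrow0$.
> 4. **For** $\rho=2,4,8,\dots,k$:
>    - $R\leftarrow\mathsf R_{c\rho}(Q)$, and $\Pi\leftarrow$ the projector onto the column space of $R$;
>    - $R'\leftarrow\mathsf R_{c^2\rho}(Q)$;
>    - $Q\leftarrow[Q+\operatorname{sym}(R'\Pi)]_\rho$.
> 5. **Return** $\mathsf A_k\left[\varphi(x)-\tfrac12(x^\top Qx-\operatorname{tr}Q)\right]$.

Throughout the execution, $Q$ is symmetric and satisfies $Q=PQP$.

The widths grow geometrically, so the total number of products is $O(k)$. Line 1 needs a batch of right products followed by a batch of left products. The vectors multiplied in (11) do not depend on $Q$, so all the remaining products fit in one more batch of each kind.

With $Q$ in factored form, the other work takes $O((n+m)k^3)$ operations, counting eigendecompositions at cubic cost. In particular, Eisbock still evaluates $\Theta(k^2)$ maxima. The saving is in the accesses to $W$.

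### 6.1 Variance of a Block Sample

**Lemma 6.2.** *Fix $B$. Let $F$ be an even function on $\{-1,1\}^m$ with values in a Euclidean space. Then $\mathsf A_K[F]$ has mean $\mathbb EF$, and*
$$\mathbb E\|\mathsf A_K[F]-\mathbb EF\|^2\le\frac1K\sum_{\substack{|U|=2\\U\cap B=\emptyset}}\|\hat F(U)\|^2+\frac4{K^2}\,\mathbb E\|F-\mathbb EF\|^2 .$$

*Proof.* Each $x^\ell$ is uniform, which gives the mean. For $\ell\ne\ell'$, let $\pi$ be the coordinatewise product of $x^\ell$ and $x^{\ell'}$. The signs stored in $S$ cancel in $\pi$, so $x^\ell$ is still uniform given $\pi$. Therefore
$$\mathbb E\left\langle F(x^\ell)-\mathbb EF,\ F(x^{\ell'})-\mathbb EF\right\rangle=\sum_{U\ne\emptyset}\|\hat F(U)\|^2\ \mathbb E\prod_{i\in U}\pi_i .$$
Only sets of even size occur, because $F$ is even. The last expectation vanishes if $U$ meets $B$. Otherwise, averaging over $\chi$ shows that it equals $\mathbb E\zeta^{|U|}$, where $\zeta=\langle s^\ell,s^{\ell'}\rangle/K$.

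We have $\mathbb E\zeta^2=1/K$, and $0\le\mathbb E\zeta^{|U|}\le\mathbb E\zeta^4\le3/K^2$ for even $|U|\ge4$. Finally, the terms with $\ell=\ell'$ contribute $K^{-2}\,\mathbb E\|F-\mathbb EF\|^2$. ∎

The loop in Alg. 1 learns the matrix $G\doteq PHP$. The next lemma shows that the error of a sampled residual decreases as $Q$ approaches $G$.

**Lemma 6.3.** *Fix $B$ and $Q=PQP$, and let $\Delta=G-Q$. For every fixed projector $V=PV$ of rank at most $\rho\le K$,*
$$\mathbb E\left\|(\mathsf R_K(Q)-\Delta)V\right\|^2\le\frac{60\,(\rho\|\Delta\|^2+\sigma^2)}K .$$

### 6.2 Learning the Quadratic Part

Define
$$\kappa\doteq\|G-PMP\|,\qquad\Lambda\doteq\max_{1\le\rho\le k}\rho\,\tau_\rho .$$

**Lemma 6.4.** *Fix $B$ and the value of $Q$ at the start of iteration $\rho$. The value $Q^+$ at the end of the iteration satisfies*
$$\mathbb E\|G-Q^+\|^2\le\tfrac14\|G-Q\|^2+18\tau_\rho+72\kappa^2+\frac{\sigma^2}\rho .$$

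*Proof.* Let $\Delta=G-Q$. Let $H_\rho$ be a best rank-$\rho$ approximation of $H$, and set $G_\rho=PH_\rho P$. Then $\|G-G_\rho\|^2\le\tau_\rho$.

Let $V$ project onto the sum of the row spaces of $Q$ and $G_\rho$. Its rank is at most $2\rho$, and $\|\Delta(I-V)\|^2\le\tau_\rho$. Since $(I-\Pi)R=0$,
$$\|(I-\Pi)\Delta\|^2\le\|\Delta-RV\|^2=\|\Delta(I-V)\|^2+\|(R-\Delta)V\|^2 .$$
Lemma 6.3 now gives
$$\mathbb E\|(I-\Pi)\Delta\|^2\le\tau_\rho+\frac{120}c\|\Delta\|^2+\frac{60\sigma^2}{c\rho}. \tag{12}$$

Both $Q$ and $PMP$ are symmetric, so the skew-symmetric part of $\Delta$ has norm at most $\kappa$. Hence
$$\|\Delta(I-\Pi)\|=\|(I-\Pi)\Delta^\top\|\le\|(I-\Pi)\Delta\|+2\kappa .$$
Let $\bar Q=Q+\operatorname{sym}(R'\Pi)$. Splitting $G-\bar Q$ into its symmetric and skew-symmetric parts gives
$$\begin{aligned}\|G-\bar Q\|^2&\le\|\Delta-R'\Pi\|^2+\kappa^2\\&=\|\Delta(I-\Pi)\|^2+\|(R'-\Delta)\Pi\|^2+\kappa^2\\&\le2\|(I-\Pi)\Delta\|^2+\|(R'-\Delta)\Pi\|^2+9\kappa^2 .\end{aligned}$$
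The projector $\Pi$ is independent of $R'$, satisfies $\Pi=P\Pi$, and has rank at most $c\rho$. By (12) and Lemma 6.3,
$$\mathbb E\|G-\bar Q\|^2\le\frac{300}c\|\Delta\|^2+2\tau_\rho+9\kappa^2+\frac{180\sigma^2}{c\rho}. \tag{13}$$

Finally, $Q^+$ is a best rank-$\rho$ approximation of $\bar Q$, so
$$\|\bar Q-Q^+\|\le\|\bar Q-G_\rho\|\le\|\bar Q-G\|+\sqrt{\tau_\rho}.$$
It follows that $\|G-Q^+\|^2\le8\|G-\bar Q\|^2+2\tau_\rho$. Substituting (13) and $c=10^4$ completes the proof. ∎

**Lemma 6.5.** *For every fixed $B$, lines 3–5 of Alg. 1 return an unbiased estimate of $r$ with variance*
$$O\left(\frac{\Lambda+\sigma^2}{k^2}+\frac{\kappa^2}k\right).$$

*Proof.* Initially $\|G-Q\|^2\le\sigma^2$. Iterating Lemma 6.4 shows that the final $Q$ satisfies
$$\mathbb E\|G-Q\|^2\le\frac{\sigma^2}{k^2}+\sum_{\rho=2,4,\dots,k}\frac{\rho^2}{k^2}\left(\frac{18\Lambda+\sigma^2}\rho+72\kappa^2\right)\le\frac{36\Lambda+3\sigma^2}k+96\kappa^2 . \tag{14}$$

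Condition on $Q$, and let $q(x)=(x^\top Qx-\operatorname{tr}Q)/2$. This function is even and has mean zero, so the output is conditionally unbiased. Its only possibly non-zero Fourier coefficients are $\hat q(\{i,j\})=Q_{ij}$, for distinct $i,j\notin B$. Set
$$X\doteq\sum_{i<j,\ i,j\notin B}(M_{ij}-Q_{ij})^2\le\tfrac12\|PMP-Q\|^2\le\kappa^2+\|G-Q\|^2 .$$
By Parseval's identity and Lemma 5.1, $\mathbb V[\varphi-q]\le2\sigma^2+X$. Lemma 6.2 bounds the conditional variance of the output by $X/k+4(2\sigma^2+X)/k^2$. Taking expectations and using (14) proves the claim. ∎

It remains to check that lines 1–2 choose a good set $B$.

*Proof of Thm. 6.1.* Let $\xi=\tilde h-h$. The vectors in line 1 are independent, so $\mathbb E\|\xi\|^2\le\sigma^2/k$.

By Lemma 5.1, the set $Z=\{i:h_i>r/k\}$ has at most $k$ elements. We can therefore match each $i\in Z\setminus B$ with a distinct $i'\in B\setminus Z$. Since $\tilde h_i\le\tilde h_{i'}$, we have $h_i\le h_{i'}+|\xi_i|+|\xi_{i'}|$. Thus
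$$\sum_{i\notin B}h_i^2\le3\sum_{i\notin Z}h_i^2+3\|\xi\|^2\le\frac{3r^2}k+3\|\xi\|^2 .$$
By (7) and (2), $\mathbb E\kappa^2=O(r^2\ln k/k)$. By Thm. 5.2, $\Lambda=O(r^2\ln k)$. The output is unbiased given $B$, so averaging Lemma 6.5 over $B$ gives the first variance bound. The second follows in the same way from $\kappa^2\le6\sigma^2$ and $\Lambda\le k\sigma^2$. ∎

### 6.3 Extensions

*Confidence bounds.* Let $\varepsilon,\delta\in(0,1/2)$. By Chebyshev's inequality, the median of $O(\ln(1/\delta))$ runs has relative error at most $\varepsilon$ with probability $1-\delta$, using
$$O\left(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}\,\ln(1/\delta)\right)$$
products in total. Dividing the median by $(1-\varepsilon)m$ gives an upper confidence bound on the ERA. This bound can replace the one derived from the $k$-MCERA in [7, Thm. 3.1], for any BC estimator.

*Gaussian averages.* Here the logarithmic factor disappears, and we match Thm. 4.3.

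**Theorem 6.6.** *For every $k\ge2$, there is an algorithm that makes one batch of $O(k)$ right products, followed by one batch of $O(k)$ left products. For every real matrix $W$, its output $\tilde g$ satisfies $\mathbb E(\tilde g-g(W))^2=O(g(W)^2/k^2)$.*

*Proof.* Round $k$ up to a power of two, and write $g=g(W)$. Let $W_N=N^{-1/2}[\,W\ \cdots\ W\,]$ consist of $N$ scaled copies of $W$. It has the same $\sigma$ and the same Gaussian average as $W$. Each product with $W_N$ costs one product with $W$. We run lines 3–5 of Alg. 1 on $W_N$ with $B=\emptyset$, which takes two batches.

Apply (9) and (10) to $W_N$, taking $T'$ to be its whole set $T$. The singular values of $H$ then sum to at most $\sqrt{\pi/2}\,g$. Hence $\Lambda=O(g^2)$ and $r(W_N)=\operatorname{tr}H=O(g)$. By (2), $\sigma=O(g)$.

By symmetry, the $N$ copies of a column have the same $h_i$. So $h_i\le r(W_N)/N$, and $\sum_ih_i^2=O(g^2/N)$. For $N\ge k\ln k$, inequality (7) gives $\kappa^2=O(g^2/k)$. By Lemma 6.5, the output has mean $r(W_N)$ and variance $O(g^2/k^2)$.

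The function $\varphi$ is $\sigma$-Lipschitz. Thus $|r(W_N)-g|$ is at most $\sigma$ times the 1-Wasserstein distance between $\gamma$ and a normalized sum of $N$ Rademacher vectors in $\mathbb R^m$. By the central limit theorem, this distance is at most $1/k$ once $N$ is large enough in terms of $m$ and $k$ alone. ∎

The order of the two batches matters. An algorithm that makes its batch of left products first is left-oblivious, so its worst-case error is $\Omega(k^{-1/2})$ by Thm. 4.1.

*Other norms.* Let $\|\cdot\|_X$ be any norm on $\mathbb R^n$, and let $T$ be the image of its dual unit ball under $W^\top$. Let $y(x)$ be a subgradient of the norm at $Wx$, chosen as an odd function of $Wx$. Then $\varphi(x)=\|Wx\|_X$ satisfies (P1)–(P3), which are the only properties used in (2) and in Sects. 5 and 6. Given such subgradients, Thm. 6.1 therefore applies to $\mathbb E\|W\lambda\|_X$, and Thm. 6.6 applies to $\mathbb E\|W\gamma\|_X$. The constants do not depend on the norm.

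## 7 CONCLUSIONS

We studied how accurately $k$ matrix–vector products determine a Rademacher average. For general matrices, no choice of the vectors in Bavarian's product $WL$ improves on the Monte-Carlo rate, and neither do left products chosen in advance. Adaptive left products give an almost quadratic improvement, and more than a quadratic improvement is impossible.

The bounds match for Gaussian averages. For Rademacher averages, a factor $\sqrt{\ln k}$ remains open. It enters our analysis through both Lemma 5.1 and Thm. 5.2. It also remains open whether the structure of BC matrices allows a simpler estimator with practical constants.

## A ADDITIONAL MATERIALS

### A.1 Missing Proofs

*Proof of Lemma 3.1.* Let $Z=\langle v,\lambda\rangle$ and $\alpha=\sqrt{2\ln K}$. For both Rademacher and Gaussian vectors, $\Pr(|Z|>s)\le2e^{-s^2/2}$. Hence
$$\mathbb E(|Z|-\alpha)_+^2\le\int_0^\infty4s\,e^{-(\alpha+s)^2/2}\,ds\le4e^{-\alpha^2/2}=\frac4K .$$
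The Cauchy–Schwarz inequality gives $\mathbb E[uZ]\le\sqrt{\mathbb Eu^2}$. Together with $|Z|\le\alpha+(|Z|-\alpha)_+$, it also gives
$$\mathbb E[uZ]\le\alpha\,\mathbb E|u|+2\sqrt{\mathbb Eu^2/K}.$$
Maximizing over $v$ and squaring proves (4). ∎

*Proof of Lemma 3.2.* By orthogonalizing, and padding if necessary, we may assume that the algorithm uses a fixed number $q'\le q$ of orthonormal measurement vectors $v_1,\dots,v_{q'}$. Given the earlier answers, the $j$-th answer under $\mathbb P_i$ is $\mathcal N(\langle v_j,\mu_i\rangle,s_i^2)$. With $u=\ln(s_1/s_0)\ge0$, its conditional divergence is
$$u+\frac{e^{-2u}-1}2+\frac{\langle v_j,\mu_1-\mu_0\rangle^2}{2s_1^2}\le u^2+\frac{\langle v_j,\mu_1-\mu_0\rangle^2}{2s_1^2}.$$
The chain rule and Bessel's inequality complete the proof. ∎

*Proof of Lemma 4.4.* Given $\lambda$, the vector $\Gamma\lambda/\|\lambda\|$ is standard Gaussian. So $\mathbb E\,r(\Gamma)=\Omega(\sqrt{d\ln d})$, and it suffices to show that the variance is $O(\ln d/d)$.

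Let $p_j=\Pr_\lambda(a(\lambda)=j)$, which is a function of $\Gamma$. Combine the Gaussian Poincaré inequality [3, Thm. 3.20] with (6), and apply (4) with $K=d$. This gives
$$\mathbb V[r(\Gamma)]\le\mathbb E\|\nabla\|^2\le4\ln d\ \mathbb E\sum_jp_j^2+\frac8d . \tag{15}$$
For an independent copy $\lambda'$ of $\lambda$, symmetry among the rows gives
$$\mathbb E\sum_jp_j^2=d\,\Pr(a(\lambda)=a(\lambda')=1).$$

Condition on $\lambda$ and $\lambda'$, and let $\zeta$ be the cosine of the angle between them. The vectors $X=\Gamma\lambda/\|\lambda\|$ and $X'=\Gamma\lambda'/\|\lambda'\|$ are $\zeta$-correlated standard Gaussians. By Gaussian hypercontractivity [13, Ch. 11], any two sets $E,E'$ of Gaussian measure $p$ satisfy
$$\Pr(X\in E,\ X'\in E')\le p^{2/(1+|\zeta|)} .$$
The set of vectors whose first coordinate is the largest has measure $1/d$. The conditional probability of $a(\lambda)=a(\lambda')=1$ is therefore at most $d^{-2+2|\zeta|}$.

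For both Rademacher and Gaussian $\lambda$, we have $\mathbb Ee^{s\zeta}\le e^{s^2/(2d)}$ for all real $s$. Hence
$$\mathbb E\,d^{2|\zeta|}\le2e^{2\ln^2d/d}\le6,$$
and so $\mathbb E\sum_jp_j^2\le6/d$. Substituting in (15) completes the proof. ∎

*Proof of Lemma 6.3.* Let $u(x)=Pt(x)-Qx$ and $F(x)=u(x)(Vx)^\top$. The function $u$ is odd by (P2), so $F$ is even. Moreover, $\mathsf R_K(Q)V=\mathsf A_K[F]$ and $\mathbb EF=\Delta V$. We bound the two terms in Lemma 6.2.

For $i\notin B$, we have $\hat u(\{i\})=\Delta e_i$. For $|U|=3$, we have $\hat u(U)=P\,\hat t(U)$. Expanding $F(x)=\sum_lx_l\,u(x)\,e_l^\top V$ shows that, for distinct $i,j\notin B$,
$$\hat F(\{i,j\})=\Delta e_i\,e_j^\top V+\Delta e_j\,e_i^\top V+N_{ij}V .$$
Here column $l$ of $N_{ij}$ is $P\,\hat t(\{i,j,l\})$ for $l\notin\{i,j\}$, and is zero otherwise. Each three-element set arises from at most three pairs, so Parseval's identity gives $\sum_{i<j}\|N_{ij}\|^2\le3\sigma^2$. Since $\|V\|^2\le\rho$,
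$$\sum_{i<j,\ i,j\notin B}\|\hat F(\{i,j\})\|^2\le3\rho\|\Delta\|^2+9\sigma^2 . \tag{16}$$

For any vectors $v$ and $v'$, the Cauchy–Schwarz inequality and $\mathbb E\langle v,\lambda\rangle^4\le3\|v\|^4$ give
$$\mathbb E\left[\langle v,\lambda\rangle^2\langle v',\lambda\rangle^2\right]\le3\|v\|^2\|v'\|^2 .$$
Summing over rows gives $\mathbb E[\|A\lambda\|^2\|V\lambda\|^2]\le3\rho\|A\|^2$ for every matrix $A$. Write $u(x)=Pt(x)-Gx+\Delta x$, and recall that $\|t(x)\|\le\sigma$ and $\|G\|\le\sigma$. Then
$$\mathbb E\|F\|^2\le3\left(\rho\sigma^2+3\rho\sigma^2+3\rho\|\Delta\|^2\right). \tag{17}$$
Substitute (16) and (17) in Lemma 6.2. Since $\rho\le K$, the resulting bound is at most $(39\rho\|\Delta\|^2+57\sigma^2)/K$. ∎
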